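\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\begin{frontmatter}

\title{A Classification of Complex-Valued Autoencoders Without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear autoencoder, real or complex, is the standard example of a non-convex learning problem whose local minima are all global. Here we determine which other complex-valued autoencoders have this property on every training set. The decoder is an arbitrary holomorphic function of the code and the weights, followed by a trainable bias. The encoder is unrestricted, and the targets are the inputs. We prove that all regular local minima are global if and only if the decoder represents the same affine subspaces as $z\mapsto(z,Vz)+b$, up to a unitary map and passage to an open subfamily, where $V$ ranges over a vector space of matrices closed under $V\mapsto VV^*V$. These spaces are built from four classical types, and Principal Component Analysis is one of them. Every other decoder has spurious local minima, stable under perturbation of the data, in every open set of weights. For polynomial decoders this remains true when each input is given its best possible code. The geometric core of the proof is that a tight complex submanifold of a Grassmannian is totally geodesic. As an application, we characterize the sparse linear decoders without spurious minima. Over the reals, curved decoders are also excluded, but the linear examples are far more numerous.
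\end{abstract}

\end{frontmatter}

\section{Introduction}

An autoencoder learns a representation of its inputs by reconstructing them through a narrow hidden layer. For linear circuits and the squared distance, its error landscape is completely understood. Baldi and Hornik \cite{BH} showed that all local minima are global and correspond to Principal Component Analysis (PCA); see also \cite{BK}. Baldi and Lu \cite{BL} extended this to the complex field. They did so as one step in a program of dividing autoencoders into classes and finding the classes that can be solved. This program raises a converse question: which autoencoders, linear or not, have a landscape as simple as that of PCA? The purpose of this article is to answer it over the complex field, for arbitrary holomorphic decoders with an output bias.

Several lines of work bear on the question without settling it. First, there are positive results for particular architectures. These include deep linear networks \cite{Kawaguchi}, whose behavior has been traced to special properties of determinantal varieties \cite{TKB}, some sparse linear networks \cite{LSZ}, and shallow complex networks with quadratic activations \cite{Liu}. They give sufficient conditions.

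Second, there are broad negative results for non-linear networks \cite{DLS,Christof,CK}. These concern supervised learning, and they either choose the targets adversarially or assume a target that is not affine. In an autoencoder the target is the identity map, and only the inputs can be chosen.

Third, restricting the decoder of a linear autoencoder amounts to minimizing a linear function of a projection matrix over a subvariety of a Grassmannian. Critical points of such problems have recently been studied by algebraic methods \cite{SSW,FHR}. In differential geometry, the absence of non-global minima for all linear functions is the lowest-order form of tightness, also called the two-piece property \cite{Kuiper,CR}. The standard embeddings of compact Hermitian symmetric spaces are classical examples \cite{Bott,TK}.

Our main result, Theorem~\ref{thm:main}, is that these classical examples account for everything. The images of the decoder must be affine subspaces, and their directions must fill an open part of a family of graphs
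\[
\{(z,Vz):z\in\C^p\},\qquad V\in T,
\]
where $T$ is a complex vector space of matrices such that $VV^*V\in T$ for all $V\in T$. PCA is the case where $T$ contains all matrices. Symmetric matrices, skew-symmetric matrices, and spans of Clifford generators give the other basic cases. The sufficiency of this condition is essentially classical. Its necessity is new to our knowledge, and is proved in two independent steps: curved decoders are excluded in Section~\ref{sec:curved}, and linear decoders are classified in Section~\ref{sec:linear}. The first step holds over both fields. The second is false over the reals, so the parallel between the real and complex cases found in \cite{BL} does not extend to structured decoders.

\section{Autoencoder Framework and Preliminaries}

\subsection{Autoencoders with an Analytic Decoder}

Let $\F$ be $\R$ or $\C$, and let $0<p<n$. Over $\C$, analytic means holomorphic. We write $X^*$ for the conjugate transpose and $\langle X,Y\rangle=\Tr(Y^*X)$. An $n/p/n$ autoencoder is specified as follows.
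\begin{enumerate}
\item The weights $\theta$ and the codes $z$ range over connected open sets $\Theta\subset\F^d$ and $D\subset\F^p$.
\item The decoder is $A(z)=a(\theta,z)+b$, where $a:\Theta\times D\to\F^n$ is analytic and the bias $b\in\F^n$ is trainable.
\item A code is \emph{immersive} for $\theta$ if $\partial a/\partial z$ has rank $p$ there. We assume that this happens for at least one pair $(\theta,z)$.
\item The encoder $B$ is an arbitrary map from $\F^n$ to $D$.
\end{enumerate}
The depth, connectivity, and weight sharing of the decoder are arbitrary. On a training set of distinct vectors $x_1,\ldots,x_m$, the codes $z_t=B(x_t)$ are free variables, and the error is
\begin{equation}
E(\theta,b,z_1,\ldots,z_m)=\sum_{t=1}^m\|x_t-a(\theta,z_t)-b\|^2 .
\end{equation}
Optimal encoders and linear encoders are treated in Section~\ref{sec:class}.

Any model can acquire local minima through a singular reparametrization of its weights, so a classification has to set such points aside. A variation of $(\theta,b)$ gives each point $A(z)$ a velocity. Its component orthogonal to the image of $\partial a/\partial z$, as a function of the immersive code $z$, is the \emph{normal field} of the variation. Let $r(\theta)$ be the dimension of the space of normal fields. We call $\theta$ \emph{regular} if it has an immersive code and $r(\theta)$ is maximal. By analyticity, the regular weights form a dense open set. A configuration $(\theta,b,z_1,\ldots,z_m)$ is regular if $\theta$ is regular and all the codes are immersive. For the ordinary linear autoencoder, this says that the decoding matrix has full rank.

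\begin{definition}
An autoencoder is \emph{benign} if, for every training set, every regular local minimum of $E$ is global. It is \emph{locally benign} if there is a non-empty open set $\mathcal U\subset\Theta$ with the following property. For each $m$, the training sets for which the restriction of $E$ to $\theta\in\mathcal U$ has a regular, non-global local minimum form a subset of $(\F^n)^m$ with empty interior.
\end{definition}

A local minimum that is not global is called \emph{spurious}. A local minimum is \emph{non-degenerate} if its Hessian is positive definite. Hessians are always taken with respect to real coordinates.

\subsection{Jordan Autoencoders}

Let $\Gr(p,n)$ be the Grassmannian of $p$-dimensional subspaces of $\C^n$.

\begin{definition}
A \emph{triple system} is a complex vector space $T$ of $(n-p)\times p$ matrices such that $VV^*V\in T$ for every $V\in T$. Let $Z_T\subset\Gr(p,n)$ be the closure of the set of graphs of elements of $T$. A \emph{Jordan family} is the image of some $Z_T$ under a unitary map.

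A complex autoencoder is a \emph{Jordan autoencoder} if there is a Jordan family $Z$ such that the image of each decoder lies in a translate of some $L_\theta\in Z$, and $\theta\mapsto L_\theta$ is a submersion to $Z$ at every regular $\theta$.
\end{definition}

We check in Lemma~\ref{lem:orbit} that $Z$ is a manifold. The simplest Jordan autoencoder attached to $T$ has the decoder $z\mapsto(z,Vz)+b$ with $V\in T$, and all its configurations are regular.

Triple systems are the finite-dimensional $J^*$-algebras of Harris. Each is isomorphic, by a linear map preserving $VV^*V$, to a direct sum of systems from the following table \cite{Harris,Loos}.
\begin{center}
\begin{tabular}{ll}
\toprule
Triple system $T$ & Family $Z_T$\\
\midrule
all rectangular matrices & Grassmannian (PCA)\\
symmetric matrices & Lagrangian Grassmannian\\
skew-symmetric matrices & orthogonal Grassmannian\\
span of anticommuting Hermitian involutions & complex quadric\\
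\bottomrule
\end{tabular}
\end{center}
A system may have several matrix realizations. For instance, $V$ may be replaced by $V\oplus V$ or $V\oplus V^{\mathsf T}$, which are forms of weight sharing. The realizations are described by the theory of Satake and Ihara \cite{Satake,Ihara}. These classifications make our answer explicit, but they are not used in the proofs.

\subsection{Useful Reminders}

\noindent{\bf Projection Matrices.} We identify a subspace $L$ with its orthogonal projection $P$. Subspaces near $L$ are graphs of maps $V:L\to L^\perp$, with projections
\begin{equation}
P_V=\begin{pmatrix}I\\V\end{pmatrix}(I+V^*V)^{-1}\begin{pmatrix}I&V^*\end{pmatrix}
=\begin{pmatrix}I-V^*V&V^*\\V&VV^*\end{pmatrix}+O(\|V\|^3).
\label{eq:chart}
\end{equation}
Write the singular value decomposition of $v:L\to L^\perp$ as $v=\sum_jt_jv_j$, with distinct $t_j>0$ and partial isometries $v_j$. Put $X_v=\left(\begin{smallmatrix}0&-v^*\\v&0\end{smallmatrix}\right)$. The geodesics through $L$ are the curves $\exp(tX_v)L$, and $\exp(X_v)L$ has the projection
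\begin{equation}
P+\sum_j\sin^2t_j\begin{pmatrix}-v_j^*v_j&0\\0&v_jv_j^*\end{pmatrix}
+\sum_j\sin t_j\cos t_j\begin{pmatrix}0&v_j^*\\v_j&0\end{pmatrix}.
\label{eq:geodesic}
\end{equation}
When no cosine vanishes, this subspace is the graph of $\tan v=\sum_j(\tan t_j)v_j$.

\medskip
\noindent{\bf Degenerate Minima.} Let $\iota:\mathcal W\to\R^N$ be a smooth immersion of a real manifold, and put $\Phi_\xi(w)=\xi\cdot\iota(w)$. The pairs $(w,\xi)$ with $d\Phi_\xi(w)=0$ form a vector bundle $\mathcal N$ over $\mathcal W$, of total dimension $N$. Assume that $\mathcal N$ has a smooth section $\xi_+$ along which the Hessian is positive definite. Let $\lambda(w,\xi)$ be the least eigenvalue of the Hessian of $\Phi_\xi$ at $w$, relative to that of $\Phi_{\xi_+(w)}$.

We call a pair in $\mathcal N$ \emph{marginal} if $\lambda=0$, and \emph{generic} if the multiplicity of $\lambda$ is constant near it. Generic pairs are dense, since the multiplicity is upper semicontinuous. Adding $t\xi_+$ to $\xi$ adds $t$ to $\lambda$ and preserves the eigenspace. Hence every marginal pair is a limit of generic marginal pairs.

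\begin{lemma}\label{lem:plane}
Let $\mathcal O\subset\R^N$ be open, and suppose that for $\xi\in\mathcal O$ every non-degenerate local minimum of $\Phi_\xi$ is global. Let $(w,\xi)$ be a generic marginal pair with $\xi\in\mathcal O$, and let $v\ne0$ be in the kernel of its Hessian. Then there is a curve $w(t)$ with $w(0)=w$ and $w'(0)=v$ such that $\iota(w(t))$ is a plane curve with non-zero curvature at $t=0$.
\end{lemma}

This is a version of the classical fact that taut submanifolds satisfy the Dupin condition and have spherical curvature surfaces \cite{Pinkall,CR}. A proof is given in the Appendix.

\section{Group Invariances and the Landscape of Jordan Autoencoders}

For a triple system $T$, put $\mathfrak m=\{X_v:v\in T\}$ and $\mathfrak g=\mathfrak m+[\mathfrak m,\mathfrak m]$. Let $L$ be the graph of $0$.

\begin{lemma}\label{lem:orbit}
The set $Z_T$ equals $\exp(\mathfrak m)L$. It is a compact connected complex submanifold with tangent space $T$ at $L$, and it is an orbit of a group of unitary matrices with Lie algebra $\mathfrak g$.
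\end{lemma}

\pf Polarization gives $uv^*w+wv^*u\in T$ for $u,v,w\in T$, and hence $[[\mathfrak m,\mathfrak m],\mathfrak m]\subset\mathfrak m$. For such a Lie triple system, $\exp(\mathfrak m)L$ is a complete totally geodesic immersed submanifold, equal to the orbit of $L$ under the connected group with Lie algebra $\mathfrak g$ \cite[Ch.~IV, \S7]{Helgason}. If $v=\sum_jt_jv_j\in T$, each $v_j$ is a real linear combination of the matrices $v(v^*v)^k$, so $v_j\in T$. By Equation~\ref{eq:geodesic}, the $t_j$ matter only modulo $\pi$. The orbit is therefore compact, hence embedded, and it is the closure of the set of graphs of elements of $T$. Its tangent spaces are unitary images of $T$, so it is complex. \qed

\medskip
In particular, every point of a Jordan family can serve as the base point, and every tangent space is a triple system.

\begin{theorem}{\bf (Absence of Spurious Minima)}\label{thm:suff}
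Let $Z$ be a Jordan family and $\Sigma$ a Hermitian matrix. Let $\widehat\Sigma$ be the orthogonal projection of $\Sigma$ onto the real vector space $i\mathfrak g$. Then $P\in Z$ is a critical point of $F(P)=\Tr((I-P)\Sigma)$ on $Z$ if and only if $P\widehat\Sigma=\widehat\Sigma P$. Every critical point is either a global minimum or has a direction of negative second derivative. Consequently, every Jordan autoencoder is benign.
\end{theorem}

\pf Take $P$ as the base point. Since $[X_v,P]=-iX_{iv}$ and $[\mathfrak m,\mathfrak m]$ commutes with $P$, we have $[\mathfrak g,P]\subset i\mathfrak g$. Thus $P$ is critical if and only if
\[
0=\Tr([X,P]\Sigma)=\Tr([X,P]\widehat\Sigma)=\Tr(X[P,\widehat\Sigma])\qquad\text{for all }X\in\mathfrak g .
\]
As $[P,\widehat\Sigma]\in\mathfrak g$, this means that $[P,\widehat\Sigma]=0$.

At a critical point, the last sum in Equation~\ref{eq:geodesic} does not contribute to $F$, because each $v_j$ is tangent to $Z$. Hence
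\[
F(\exp(X_v)L)-F(L)=\sum_jc_j\sin^2t_j ,
\]
where $2c_j$ is the second derivative of $F$ in the direction $v_j$. If no direction is negative, Lemma~\ref{lem:orbit} shows that the minimum is global.

Now let $\bar x$ be the mean of a training set and $\Sigma=\sum_t(x_t-\bar x)(x_t-\bar x)^*$. For the affine subspace $c+L$,
\begin{equation}
\sum_t\operatorname{dist}(x_t,c+L)^2=\Tr((I-P)\Sigma)+m\|(I-P)(\bar x-c)\|^2 .
\label{eq:flat}
\end{equation}
A Jordan autoencoder therefore satisfies $E\ge F(L_\theta)$. At a regular local minimum, stationarity in the codes and the bias gives equality. Since the codes are immersive, equality can be maintained for nearby $\theta$ by moving the bias and the codes continuously. So $L_\theta$ is a local minimum of $F$ on $Z$, hence a global one. \qed

\begin{remark}
For PCA, the commutation relation reduces to $P\Sigma=\Sigma P$, as in \cite{BL}. For symmetric matrices, with $n=2p$ and $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, one has $\widehat\Sigma=(\Sigma-J\overline\Sigma J^*)/2$. When this matrix is invertible, the autoencoder learns the span of its eigenvectors with positive eigenvalues.
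\end{remark}

\section{Fixed-Decoder Results}\label{sec:fixed}

We now turn to necessity. In this section we remove the redundant weights and minimize locally over the codes. The field is $\R$ or $\C$.

\medskip
\noindent{\bf Effective Weights.} Fix a regular $\theta_0$, a bias, and an immersive code $z_0$, and put $y_0=A(z_0)$ and $r=r(\theta_0)$. Each nearby decoder maps the codes near $z_0$ onto the graph of an analytic function over a fixed $p$-plane. The values of this function at suitably chosen finitely many points define a map of $(\theta,b)$ of rank $r$. Since $r$ is maximal, the rank is constant nearby, and the kernel of the differential consists of the variations with zero normal field. The whole graph is therefore constant along the fibers of this map.

Thus the graph is a submanifold $M_w$ that depends only on an \emph{effective weight} $w$ in an open set $\mathcal W\subset\F^r$, and $(\theta,b)\mapsto w$ is a submersion. A tangent vector $v$ to $\mathcal W$ has a normal field $v(y)$, $y\in M_w$. If $v\ne0$, this field does not vanish on any open piece of $M_w$.

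\medskip
\noindent{\bf Branches.} A non-degenerate local minimizer $y$ of $\|x-y\|^2$ on $M_w$ continues analytically in $(w,x)$. We call the resulting value $e_x(w)$ a \emph{branch}. For $x$ in a small ball around $y_0$, after shrinking $\mathcal W$, the nearest point of $M_w$ defines a branch on all of $\mathcal W$. We call these the \emph{near branches}.

\begin{lemma}\label{lem:H}
If the autoencoder is locally benign and $\theta_0\in\mathcal U$, then for $\mathcal W$ small enough the following property holds.
\begin{quote}
{\rm (H)} For any positive linear combination of finitely many branches defined on a common open subset of $\mathcal W$, every non-degenerate local minimum is global on that subset.
\end{quote}
\end{lemma}

\pf A violation of (H) survives small changes in the coefficients, so we may take them to be integers. Repeat each input accordingly, and give each copy its own point $y_t\in M_w$. This produces a non-degenerate spurious minimum of $\sum_t\|x_t-y_t\|^2$ in the variables $(w,y_1,\ldots,y_m)$. It survives all small perturbations of the inputs, including those that make them distinct. Lifting it through the submersion gives regular spurious minima in $\mathcal U$ for an open set of training sets. \qed

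\medskip
\noindent{\bf Derivatives of a Branch.} Let $w(t)$ be a real curve with $w'(0)=v$, and let $y\in M_{w(0)}$. Use orthonormal coordinates centered at $y$ and adapted to the tangent space. Then $M_{w(t)}$ is a graph $\{(\tau,u(t,\tau))\}$ with
\[
u(t,\tau)=t\,v(y)+tD_v\tau+\tfrac12\II(\tau,\tau)+\tfrac12t^2u_{tt}+\text{higher-order terms}.
\]
Here $\II$ is the second fundamental form, and $D_v$ is the derivative of the normal field at $y$. Both are $\F$-linear in each tangent argument. For a normal vector $\nu$, define the real-linear symmetric operator $S_\nu$ by $\re\langle S_\nu\tau_1,\tau_2\rangle=\re\langle\II(\tau_1,\tau_2),\nu\rangle$.

Take $x=y+s\nu$, with $s$ real and $I-sS_\nu$ positive definite. We minimize $\|\tau\|^2+\|u(t,\tau)-s\nu\|^2$ near $\tau=0$. With primes denoting derivatives at $t=0$, expansion to second order gives
\begin{align}
\tau'&=s(I-sS_\nu)^{-1}D_v^*\nu,\label{eq:foot}\\
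e_x'&=-2s\re\langle v(y),\nu\rangle,\label{eq:first}\\
e_x''&=2\|v(y)\|^2-2s\re\langle u_{tt},\nu\rangle-2s^2\re\langle(I-sS_\nu)^{-1}D_v^*\nu,D_v^*\nu\rangle.\label{eq:second}
\end{align}

Two special cases will be used. An input $x=y$ lying on $M_w$ will be called an \emph{anchor}. Its branch is critical at $w$, with Hessian $2\|v(y)\|^2$, and finitely many anchors suffice to give a positive definite sum. Next, because the bias is trainable, translation along a tangent vector $\tau$ at $y$ is an available variation $v$. It satisfies
\begin{equation}
v(y)=0,\qquad D_v=-\II(\tau,\cdot),\qquad D_v^*\nu=-S_\nu\tau .
\label{eq:translation}
\end{equation}

\section{Curved Decoders}\label{sec:curved}

The idea is to create a degenerate minimum and apply Lemma~\ref{lem:plane}. Along the resulting curve, the distances to all inputs obey the same linear differential equations. This turns out to be incompatible with curvature.

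Consider the span of the $4$-jets at $w$ of all near branches. Choose $w_0\in\mathcal W$ where its dimension is maximal, and a point $y\in M_{w_0}$ near $y_0$. Define the following subspace of the tangent space to $\mathcal W$ at $w_0$:
\[
\mathcal V=\{v: S_\nu D_v^*\nu=0\text{ for every normal vector }\nu\text{ at }y\}.
\]

\begin{lemma}\label{lem:key}
Assume {\rm (H)}. If a positive combination of branches is critical at $w_0$ and its Hessian is positive definite on $\mathcal V$, then this Hessian is positive semidefinite. For a combination of near branches, {\rm (H)} is needed only for near branches.
\end{lemma}

\pf Suppose that the Hessian has a negative direction.

\medskip
\noindent{\bf Step 1: a marginal pair.} Choose finitely many inputs near $y$ whose $4$-jets span those of all near branches at $w_0$. This is possible by analyticity in $x$. By maximality, they also span at every nearby $w$. With each of them include its mirror image through its nearest point on $M_{w_0}$, so that the gradients cancel by Equation~\ref{eq:first}. Add these inputs to the combination with a small common coefficient. Then add $c$ times a sum of anchors with positive definite Hessian, where $c>0$ is the least value that makes the total Hessian positive semidefinite.

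Let $\iota=(e_{x_1},\ldots,e_{x_N})$ list all the branches used. It is an immersion near $w_0$, because the gradients in Equation~\ref{eq:first} span the cotangent space. The anchors provide a local section $\xi_+$. We have obtained a marginal pair $(w_0,\xi)$ with $\xi$ in the positive orthant $\mathcal O$. Its Hessian is positive definite on $\mathcal V$, so its kernel meets $\mathcal V$ only in $0$.

\medskip
\noindent{\bf Step 2: motion of the nearest points.} Take a generic marginal pair close to this one, a unit vector $v$ in its kernel, and the curve $w(t)$ of Lemma~\ref{lem:plane}. After a change of parameter $t\mapsto t+\mathrm{const}\cdot t^2$, planarity gives constants $c_1,c_2,c_3$ such that, at $t=0$,
\begin{equation}
e_x'''=c_1e_x',\qquad e_x''''=c_2e_x'+c_3e_x''
\label{eq:ode}
\end{equation}
for $x=x_1,\ldots,x_N$. These are linear conditions on $4$-jets, so they hold for all near branches.

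Regard $e$ now as a function of $x$ as well, and let $Y(t,x)$ be the nearest point of $M_{w(t)}$. The gradient in $x$ is $\nabla e=2(x-Y)$, so $\|\nabla e\|^2=4e$. Put $\mathcal Lf=\nabla e\cdot\nabla f-2f$. Differentiating the last identity four times in $t$ gives
\begin{align*}
\mathcal Le'&=0,&\mathcal Le''&=-\|\nabla e'\|^2,\\
\mathcal Le'''&=-3\nabla e'\cdot\nabla e'',&\mathcal Le''''&=-4\nabla e'\cdot\nabla e'''-3\|\nabla e''\|^2 .
\end{align*}
Substituting Equation~\ref{eq:ode} in the fourth relation, we obtain
\begin{equation}
3\|Y''\|^2=(c_3-4c_1)\|Y'\|^2 .
\label{eq:speed}
\end{equation}

\medskip
\noindent{\bf Step 3: comparison of poles.} Fix a point of $M_{w(0)}$ near $y$ and a normal vector $\nu$ there, and let $x$ be displaced from this point by $s\nu$. Implicit differentiation shows that $Y'$ and $Y''$ are rational functions of $s$. Equation~\ref{eq:speed} holds for small $s$, hence identically. We have $Y'=(\tau',v(y))$, where $y$ now denotes the chosen point, and
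\[
\re\langle Y'',\nu\rangle=\re\langle S_\nu\tau',\tau'\rangle+\re\langle 2D_v\tau'+u_{tt},\nu\rangle .
\]
Suppose that $D_v^*\nu$ has a non-zero component in an eigenspace of $S_\nu$ with eigenvalue $\kappa\ne0$. By Equation~\ref{eq:foot}, $Y'$ then has a simple pole at $s=1/\kappa$, while $\re\langle Y'',\nu\rangle$ has a double pole. This contradicts Equation~\ref{eq:speed}. Hence $S_\nu D_v^*\nu=0$.

Finally, let the generic marginal pairs tend to $(w_0,\xi)$. A limit of the vectors $v$ is a unit vector in the kernel at $(w_0,\xi)$ that lies in $\mathcal V$. This contradicts Step~1. \qed

\begin{theorem}{\bf (Flatness)}\label{thm:flat}
If a real or complex autoencoder is locally benign, then the image of each of its decoders lies in an affine subspace of dimension $p$.
\end{theorem}

\pf Suppose not. By analyticity, $\II\ne0$ at some regular $\theta_0\in\mathcal U$ and some immersive code. Apply the preceding constructions in a neighborhood where $\II\ne0$. Choose $\nu$ such that the largest eigenvalue $\kappa$ of $S_\nu$ is positive, and fix a small $s_0>0$. For $0<s<1/\kappa$, the combination
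\[
e_{y+s\nu}+(s/s_0)\,e_{y-s_0\nu}
\]
is critical at $w_0$. By Equation~\ref{eq:second}, its Hessian restricted to $\mathcal V$ is bounded independently of $s$. Adding a fixed large sum of anchors makes it positive definite on $\mathcal V$ for all these $s$. Now let $v$ be the translation along an eigenvector of $S_\nu$ with eigenvalue $\kappa$. By Equations~\ref{eq:second} and~\ref{eq:translation}, the Hessian at $v$ tends to $-\infty$ as $s\to1/\kappa$. This contradicts Lemmas~\ref{lem:H} and~\ref{lem:key}. \qed

\medskip
This proof uses an input near a center of curvature, whose code may be only locally optimal. Over $\C$, such inputs can be avoided.

\begin{lemma}\label{lem:near}
Let $\F=\C$. If {\rm (H)} holds for near branches, then $\II=0$ at $y_0$.
\end{lemma}

\pf Otherwise we may work where $\II\ne0$, with $w_0$ and $y$ as above. For $v\in\mathcal V$ we have $\langle\II(D_v^*\nu,\tau),\nu\rangle=0$ for all $\tau$ and $\nu$. This expression is linear in the first occurrence of $\nu$ and antilinear in the second. Polarization therefore gives $\II(D_v^*\nu,\cdot)=0$. Let $\zeta_1,\ldots,\zeta_k$ be an orthonormal basis of $\{\zeta:\II(\zeta,\cdot)=0\}$. For a unit normal vector $\nu$, it follows that
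\[
q(v)=\sum_j\|D_v\zeta_j\|^2-\|D_v^*\nu\|^2
\]
is non-negative on $\mathcal V$. Choose $\nu$ and $\tau$ with $S_\nu\tau\ne0$. By Equation~\ref{eq:translation}, $q$ is negative at the translation along $\tau$.

On the subspace $\{v:v(y)=0\}$, the form $q$ is a limit of Hessians of positive combinations of near branches that are critical at $w_0$. Indeed, use the anchors with tangential coordinates $s\zeta_j$ and coefficients $1/(2s^2)$, together with the inputs $y\pm s\nu$ and coefficients $1/(4s^2)$, and let $s\to0$.

Add a small multiple of a sum of anchors with positive definite Hessian, and then fix $s$ small enough. The Hessian is positive definite on $\mathcal V\cap\{v(y)=0\}$ and negative at the translation. A heavy anchor at $y$ makes it positive definite on $\mathcal V$, without changing its value at the translation. This contradicts Lemma~\ref{lem:key}. \qed

\section{Linear Decoders}\label{sec:linear}

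By Equation~\ref{eq:flat}, what remains is a question about linear functions of projection matrices.

\begin{theorem}{\bf (Tight Families of Subspaces)}\label{thm:tight}
Let $Z$ be a complex submanifold of $\Gr(p,n)$, not necessarily closed. Suppose that for every Hermitian matrix $\xi$, every non-degenerate local minimum of $\Tr(\xi P)$ on $Z$ is global. Then $Z$ is totally geodesic, and near each of its points it coincides with a Jordan family.
\end{theorem}

\pf Let $L\in Z$ have tangent space $T$. In the chart of Equation~\ref{eq:chart}, $Z$ consists of the points
\[
V=v+\tfrac12\II(v,v)+O(\|v\|^3),\qquad v\in T .
\]
In this section $\II$ denotes the second fundamental form of $Z$ in the Grassmannian. It is complex bilinear, with values in $T^\perp$. Write $\xi=\left(\begin{smallmatrix}-Q_1&\eta^*\\ \eta&Q_2\end{smallmatrix}\right)$. Then $L$ is critical exactly when $\eta\perp T$, and in that case the quadratic part of $\Tr(\xi P)$ is
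\begin{equation}
h(v)=\Tr(Q_1v^*v)+\Tr(Q_2vv^*)+\re\langle\II(v,v),\eta\rangle .
\label{eq:h}
\end{equation}
We apply Lemma~\ref{lem:plane} with $\iota(L)=P$ and $\xi_+=-P$, for which $h(v)=\|v\|^2$. Let $\mathcal E\subset T$ be the real eigenspace of the least eigenvalue $\lambda$ of $h$.

Suppose that $\II\neq0$ somewhere. For $Q_1=Q_2=0$ and a suitable $\eta$ we have $\lambda<0$, and therefore
\begin{equation}
\II(v,v)\ne0\quad\text{for every unit vector }v\in\mathcal E .
\label{eq:nonzero}
\end{equation}
This condition is open in $\mathcal N$, so it holds at a generic pair. We derive a contradiction in three steps.

\medskip
\noindent{\bf Step 1: repeated singular values.} Keep $L$ fixed. Near a generic pair, $\lambda$ is smooth. Its derivative with respect to $Q_1$ in a Hermitian direction $C$ is $\Tr(Cv^*v)$, for any unit vector $v\in\mathcal E$. Hence $\sigma=v^*v$ does not depend on the choice of $v$, and is a smooth function of $\xi$. Perturb $\xi$ so that the number of distinct eigenvalues of $\sigma$ is locally maximal. Then $\sigma=\sum_j\sigma_j\Pi_j$, with eigenvalues and spectral projections that are smooth in $\xi$. Subtract $\lambda I$ from $Q_1$ to make the pair marginal, and fix a unit vector $v\in\mathcal E$.

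Let $\mathcal C$ be the space of matrices that commute with $\sigma$ and have trace zero on each of its eigenspaces. We claim that
\begin{equation}
vC\perp T\qquad\text{for all }C\in\mathcal C .
\label{eq:orth}
\end{equation}
It suffices to treat Hermitian $C$. Replace $Q_1$ by $Q_1+\epsilon C$, so that $d\lambda/d\epsilon=\Tr(C\sigma(\epsilon))$. At $\epsilon=0$ we have $\Tr(C\Pi_j)=0$. We also have $\Tr(C\,d\Pi_j/d\epsilon)=0$, because the derivative of $\Pi_j$ has zero diagonal blocks. Thus $\lambda(\epsilon)=O(\epsilon^3)$. Evaluate the perturbed form at $v+\epsilon u$, with $u\in T$. The terms of order $\epsilon^2$ give
\[
h(u)+2\re\langle vC,u\rangle\ge0 .
\]
Scaling $u$ by small complex numbers proves Equation~\ref{eq:orth}.

\medskip
\noindent{\bf Step 2: circles of projections.} Replacing $\eta$ by $e^{2i\varphi}\eta$ defines a diffeomorphism of $\mathcal N$. By Equation~\ref{eq:h}, it preserves $\lambda$ and replaces $\mathcal E$ by $e^{i\varphi}\mathcal E$. So it preserves generic marginal pairs. For every real $\varphi$, Lemma~\ref{lem:plane} now gives a plane curve of projections in $Z$ with initial velocity $v_\varphi=e^{i\varphi}v$. All projections of rank $p$ have the same norm, so this curve is an arc of a circle.

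Parametrize the arc at constant speed, with angular velocity $R=R_\varphi>0$. In the chart it has the form $V(t)=tv_\varphi+\frac12t^2\alpha+O(t^3)$. Put $s=\sin(Rt)/R$ and $c=(1-\cos Rt)/R^2$. A circle satisfies $P(t)=P(0)+sP'(0)+cP''(0)$, so Equation~\ref{eq:chart} gives
\[
P(t)=\begin{pmatrix}I-2c\sigma&sv_\varphi^*+c\alpha^*\\ sv_\varphi+c\alpha&2c\,vv^*\end{pmatrix}.
\]
Expand the diagonal blocks of $P(t)^2=P(t)$, using $s^2=2c-R^2c^2$. The coefficients of $sc$ and $c^2$ give
\begin{align*}
v_\varphi^*\alpha+\alpha^*v_\varphi&=0,&\alpha^*\alpha&=R^2\sigma-4\sigma^2,\\
v_\varphi\alpha^*+\alpha v_\varphi^*&=0,&\alpha\alpha^*&=R^2vv^*-4(vv^*)^2 .
\end{align*}
By the equations on the right, $\alpha$ vanishes on the kernel of $v$ and has its range in that of $v$. So $\alpha=iv_\varphi K_\varphi$ for an operator $K_\varphi$ on the range of $\sigma$, which we extend by zero. By the equations on the left, $K_\varphi$ is Hermitian and commutes with $\sigma$. It follows that
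\begin{equation}
K_\varphi^2=R_\varphi^2I-4\sigma\quad\text{on the range of }\sigma .
\label{eq:K}
\end{equation}
Since the curve lies in $Z$, we have $\alpha-\II(v_\varphi,v_\varphi)\in T$. Dividing by $e^{i\varphi}$ gives
\begin{equation}
ivK_\varphi-e^{i\varphi}\II(v,v)\in T .
\label{eq:phase}
\end{equation}

\medskip
\noindent{\bf Step 3: varying the phase.} Let $K_\varphi^0\in\mathcal C$ be obtained by taking the traceless part of $K_\varphi$ on each eigenspace of $\sigma$. The orthogonal projection of $vK_\varphi$ onto $v\mathcal C$ is $vK_\varphi^0$. Project Equation~\ref{eq:phase} onto $v\mathcal C$ and use Equation~\ref{eq:orth}. This gives $K_\varphi^0=e^{i\varphi}K_0^0$. All these matrices are Hermitian, so they vanish. By Equation~\ref{eq:K},
\[
K_\varphi=\sum_{\sigma_j>0}\pm\sqrt{R_\varphi^2-4\sigma_j}\;\Pi_j .
\]
Some pattern of signs occurs for infinitely many $\varphi\in[0,2\pi)$. For these $\varphi$, take the inner product of Equation~\ref{eq:phase} with the non-zero vector $\II(v,v)\in T^\perp$. The result is
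\[
g(R_\varphi^2)=e^{i\varphi},\qquad g(\rho)=\sum_{\sigma_j>0}\gamma_j\sqrt{\rho-4\sigma_j},
\]
with complex constants $\gamma_j$ that do not depend on $\varphi$. So $|g|=1$ at infinitely many points of $[4\max_j\sigma_j,\infty)$. This level set is semialgebraic, so it contains an interval, and analyticity gives $|g|\equiv1$ on the half-line. But
\[
g(\rho)=\Bigl(\sum_j\gamma_j\Bigr)\sqrt\rho+O(\rho^{-1/2}),
\]
so $|g(\rho)|$ tends to $0$ or to $\infty$. This contradiction shows that $\II\equiv0$, that is, $Z$ is totally geodesic.

To finish, write $Z$ near any of its points as $\{v+\psi(v):v\in T\}$, with $\psi$ holomorphic and $T^\perp$-valued. Its expansion starts with a cubic term $\psi_3$. The geodesic $\tan(tv)=tv+\frac13t^3vv^*v+O(t^5)$ lies in $Z$, so the component of $vv^*v$ in $T^\perp$ equals $3\psi_3(v)$. Replacing $v$ by $iv$ multiplies these two quantities by $i$ and $-i$ respectively, so both vanish. Thus $T$ is a triple system. Near $L$, both $Z$ and $Z_T$ are the union of the geodesics tangent to $T$. \qed

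\section{The Classification}\label{sec:class}

\begin{theorem}{\bf (Classification)}\label{thm:main}
For a complex autoencoder with a holomorphic decoder, a trainable output bias, and an unrestricted encoder, the following are equivalent:
\begin{enumerate}
\item[(a)] it is benign;
\item[(b)] it is locally benign;
\item[(c)] it is a Jordan autoencoder.
\end{enumerate}
In particular, for any other such autoencoder and any non-empty open set of weights, there is a non-empty open set of training sets with a regular spurious minimum in that set of weights.
\end{theorem}

\pf Theorem~\ref{thm:suff} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Assume (b). By Theorem~\ref{thm:flat}, each image lies in an affine $p$-plane. The weights that have an immersive code form the complement $\Theta_0$ of a proper analytic subset, so $\Theta_0$ is connected and dense. On $\Theta_0$ the direction $L_\theta$ of the plane is holomorphic in $\theta$. The normal fields are affine functions on the plane, and the bias supplies all the constant ones. Hence $r(\theta)=n-p+\operatorname{rank}dL_\theta$. Near a regular $\theta_0\in\mathcal U$, the subspaces $L_\theta$ therefore form a complex submanifold $Z$.

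Given a Hermitian matrix $\xi$, take $c$ large and $\epsilon>0$ small. There is a training set near $y_0$, with mean $y_0$, such that $\Sigma=\epsilon(cI-\xi)$. Shrink $Z$, independently of $\xi$, so that the planes $y_0+L$ with $L\in Z$ are all represented in $\mathcal W$. By Equation~\ref{eq:flat}, a non-degenerate spurious minimum of $\Tr(\xi P)$ on $Z$ would violate (H) for near branches. So Theorem~\ref{thm:tight} applies, and near $L_{\theta_0}$ the manifold $Z$ coincides with a Jordan family.

This family is a closed complex submanifold. By the identity theorem it contains $L_\theta$ for all $\theta\in\Theta_0$, and its dimension is the maximal rank of $dL_\theta$. The weights outside $\Theta_0$ are handled by taking limits, using compactness. \qed

\medskip
One might suspect that the spurious minima only reflect badly chosen codes. For polynomial decoders, the next theorem shows that they do not.

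\begin{theorem}{\bf (Optimal Encoder)}\label{thm:optimal}
Let $a:\C^d\times\C^p\to\C^n$ be polynomial, and put
\[
\overline E(\theta,b)=\sum_t\inf_z\|x_t-a(\theta,z)-b\|^2 .
\]
Then $\overline E$ has no spurious local minimum with regular $\theta$, for any training set, if and only if the autoencoder is a Jordan autoencoder.
\end{theorem}

\pf In the Jordan case, the image of a decoder with regular weights is dense in its affine plane. Equation~\ref{eq:flat} and Theorem~\ref{thm:suff} then apply.

Conversely, consider the Zariski closure of the set of triples $(\theta,b,A(z))$. It is irreducible of dimension $d+n+p$. At a generic point $(\theta_0,b_0,z_0)$, the parametrization is a local biholomorphism onto the smooth part of this closure. Thus, inside a fixed ball around $y_0$, the entire image of each nearby decoder is $M_w$. For inputs close to $y_0$, the near branches are therefore the summands of $\overline E$. The proof of Lemma~\ref{lem:H} gives (H) for near branches. By Lemma~\ref{lem:near}, $\II=0$ at generic points, so all images are flat. The rest of the proof of Theorem~\ref{thm:main} uses only near branches. \qed

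\begin{remark}\label{rem:linear}
The classification also holds for the linear autoencoders of \cite{BL}, with no bias, a dense matrix $B$, and a structured holomorphic matrix $A(\theta)$ of generic rank $p$. The error is convex in $B$, with minimum $\Tr((I-P)\Sigma)$ where $\Sigma=\sum_tx_tx_t^*$. The minimizers are $B=(A^*A)^{-1}A^*+B_0$ with $B_0\Sigma=0$, and they continue with $\theta$. By Theorems~\ref{thm:suff} and~\ref{thm:tight}, all regular local minima are global for all data exactly when the column spaces of $A(\theta)$, for regular $\theta$, form an open subset of a Jordan family.
\end{remark}

\section{Sparse Architectures}

Baldi and Lu \cite{BL} point out that restricted connectivity can create local minima in linear networks. For decoders we can now say exactly when it does. Fix some entries of the complex $n\times p$ matrix $A$ to zero and leave the others free. Call a set of $p$ outputs a \emph{basis} if it can be matched one-to-one with the hidden units along existing connections. We assume that a basis exists.

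\begin{theorem}{\bf (Sparse Decoders)}
A sparse complex linear decoder, with a dense encoder, is benign if and only if the outputs can be partitioned into blocks $I_j$, with integers $0\le p_j\le|I_j|$, so that the bases are exactly the sets meeting each $I_j$ in $p_j$ elements.
\end{theorem}

\pf The bases index the non-zero maximal minors of a generic $A$. Suppose that the closure $Z$ of the set of column spaces is a Jordan family. It is invariant under invertible diagonal matrices. Taking a limit along a generic one-parameter diagonal group shows that it contains a coordinate subspace. The tangent space $T$ at that point is invariant under row and column scalings, so it is spanned by matrix units $E_{ij}$. If $E_{ij}$, $E_{kj}$, and $E_{kl}$ belong to $T$, the polarized triple product shows that $E_{il}$ does too. The support of $T$ is therefore a union of rectangles with disjoint rows and columns. Thus $Z$ is a product of Grassmannians on blocks of coordinates, and the bases have the stated form.

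Conversely, suppose that the bases have this form. A generic column space $L$ projects onto a subspace $L_j\subset\C^{I_j}$ of dimension $p_j$, so $L=\bigoplus_jL_j$. Any $p_j$ of the coordinates are independent on $L_j$. The component in $L_j$ of a column of $A$ is therefore either zero or has fewer than $p_j$ zero entries. In both cases it can be continued into every nearby subspace $L_j'$ with the same entries kept at zero. Hence the column spaces fill an open subset of a product of Grassmannians, and Remark~\ref{rem:linear} applies. \qed

\medskip
In the language of matroids, the transversal matroid of the decoder must be a direct sum of uniform matroids. Disjoint receptive fields qualify. So does the band in which unit $j$ feeds outputs $j,\ldots,j+n-p$. Two units feeding $\{1,2,3\}$ and $\{3,4,5\}$ do not.

\section{The Role of the Field and of the Bias}

\noindent{\bf Real-Valued Autoencoders.} Theorem~\ref{thm:tight} fails over $\R$. Let $\Gamma_1,\ldots,\Gamma_k$, with $k\ge2$, be anticommuting real symmetric involutions. For a unit vector $u\in\R^k$, the matrix
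\[
P(u)=\tfrac12\Bigl(I+\sum_iu_i\Gamma_i\Bigr)
\]
is a projection, and $\Tr((I-P(u))\Sigma)$ is an affine function of $u$. Every analytic submanifold of a sphere on which linear functions have no spurious minima therefore gives a benign real linear autoencoder, by a local parametrization. Examples include all compact connected isoparametric hypersurfaces \cite{CR}, among which there are infinitely many inhomogeneous families \cite{FKM}.

Passing to the complex field can also create spurious minima. Let $R_\theta$ be the planar rotation by $\theta$, fix $c>0$ with $c\ne1$, and consider the $4/2/4$ decoder $z\mapsto(z,cR_\theta z)+b$. Over $\R$ its projection matrix is affine in $(\cos\theta,\sin\theta)$, so it is benign. Over $\C$, $R_\theta$ is unitarily equivalent to $\operatorname{diag}(\zeta,\zeta^{-1})$ with $\zeta=e^{i\theta}$. At $\zeta=0$, the closure of the family has its tangent space spanned by $\operatorname{diag}(c,1/c)$. This is not a triple system, so the complex model is not benign.

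\medskip
\noindent{\bf Decoders Without Bias.} The bias cannot be dropped from Theorem~\ref{thm:flat}. For $n\ge3$, let the decoder parametrize an open part of the smooth locus of the quadric $\{y\in\C^n:y^{\mathsf T}y=\theta\}$, with the single weight $\theta\in\C$. At a local minimum there are multipliers $\kappa_t$, with $\sum_t\kappa_t=0$, for which
\[
\sum_t\|x_t-y_t\|^2-\re\sum_t\bar\kappa_t\,(y_t^{\mathsf T}y_t-\theta)
\]
is stationary. Since $n\ge3$, the tangent space at $y_t$ contains a non-zero real vector, and hence all its complex multiples. The second-order condition then gives $|\kappa_t|\le1$. The displayed function is therefore convex, and the minimum is global. By Theorem~\ref{thm:flat}, adding a bias to this model creates spurious minima.

\section{Conclusion}

We have classified the holomorphic decoders with an output bias for which autoencoding has no regular spurious minimum on any training set. None of them can represent a curved manifold. They form a list that is longer than PCA but just as explicit, indexed by products of classical Hermitian symmetric spaces and their embeddings in Grassmannians. Their critical points satisfy a commutation relation with a projected covariance matrix. The features of the linear autoencoder that Baldi and Lu single out, namely a large symmetry group and a simple description of the critical points, are thus consequences of the absence of spurious minima.

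The results concern all training sets and regular configurations. They do not say how often training meets a spurious minimum on typical data, and they leave aside minima caused by singular parametrizations. Two classification problems remain open. One is the case where the encoder is restricted as well as the decoder. The other is the case of curved decoders without bias, where the quadrics above show that new examples appear.

\section*{Appendix: Proof of Lemma~\ref{lem:plane}}

Let $k$ be the multiplicity of $\lambda$ near the given pair. There $\lambda$ is smooth, and its derivative in the direction of $\xi_+$ is $1$. So the nearby marginal pairs form a hypersurface $\mathcal B\subset\mathcal N$. Let $G:\mathcal N\to\R^N$ be the map $G(w,\xi)=\xi$. At a point of $\mathcal B$, the kernel of $dG$ consists of the vectors $(v,0)$ with $v$ in the kernel of the Hessian.

We claim that these vectors are tangent to $\mathcal B$. For small $\epsilon>0$, the point $w$ is a non-degenerate local minimum for $\xi+\epsilon\xi_+(w)$, hence a global one. It is therefore a global minimum of $\Phi_\xi$, which forces $D^3\Phi_\xi(v,v,v)=0$ in any chart. Fix $v\ne0$ in such a chart, and consider the function on $\mathcal N$ given by
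\[
(w',\xi')\longmapsto D^2\Phi_{\xi'}(w')(v,v)-\lambda(w',\xi')\,D^2\Phi_{\xi_+(w')}(w')(v,v).
\]
It is non-negative and vanishes at $(w,\xi)$, so its derivative along $(v,0)$ is zero. This gives $d\lambda(v,0)=0$, which proves the claim.

It follows that $G$ has constant rank $N-1-k$ on $\mathcal B$. Locally it is a submersion onto a submanifold $\mathcal F\subset\R^N$ of codimension $k+1$. Its fiber over $\xi$ is $\Gamma\times\{\xi\}$, where $\Gamma\subset\mathcal W$ has dimension $k$ and is tangent to the kernel of the Hessian.

On $\mathcal N$, the critical value $\Phi_\xi(w)$ has differential $\iota(w)\cdot d\xi$. It is therefore constant on the fibers and descends to a function $f$ on $\mathcal F$. For $w\in\Gamma$ and $\delta$ tangent to $\mathcal F$ at $\xi$, we get $\iota(w)\cdot\delta=df(\delta)$. The right-hand side does not depend on $w$. Hence $\iota(\Gamma)$ is a hypersurface in an affine space of dimension $k+1$.

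Intersect this hypersurface with the plane through $\iota(w)$ spanned by $d\iota(v)$ and a transversal direction in that affine space. This gives a plane curve with the required velocity. Along it, $\Phi_{\xi_+(w)}$ has zero first derivative and positive second derivative at $w$, so the curvature is not zero. \qed

\end{document}
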